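# √N Probes and a Factor of Nine: Oblivious Hessians for Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The BIGQUIC algorithm cannot store the inverse $W$ of its $p\times p$ iterate, so every pass over the Hessian $W\otimes W$ costs at least $p$ linear solves. We ask how few random probe vectors can replace the $p$ columns of $W$. With $N$ free variables, $O(\sqrt N)$ probes suffice, whatever the graph and the condition number. For fixed $\epsilon$ and $\delta$, an explicit sum of three Kronecker products dominates the Hessian on the free set with probability $1-\delta$, and its mean is $9+\epsilon$ times the Hessian.

Both numbers are optimal in the probe model that we define. Some graphs of maximum degree three need $\Omega(\sqrt N)$ probes for any constant factor. No oblivious rule with $o(p)$ probes and vanishing failure probability achieves a factor below $9$. An oblivious two-sided approximation needs $\Omega(p)$ probes even when $N<2p$.

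With a polylogarithmic factor more probes, our Hessian can be applied in nearly linear memory. The resulting Newton method converges globally, and its asymptotic expected contraction factor is bounded by a constant arbitrarily close to $8/9$, independently of the data. The costs of the gradient and the line search are unchanged.

## 1 Introduction

Given a $p\times p$ sample covariance matrix $S\succeq0$ and $\lambda>0$, the $\ell_1$-regularized Gaussian maximum likelihood estimator is

$$X^*=\arg\min_{X\succ0}f(X),\qquad f(X)=g(X)+\lambda\|X\|_1,\qquad g(X)=-\log\det X+\operatorname{tr}(SX).\tag{1}$$

QUIC [2] solves (1) by Newton steps restricted to a set of free variables. The Hessian of $g$ is $W\otimes W$, where $W=X^{-1}$ is usually dense even when $X$ is sparse. BIGQUIC, due to Hsieh, Sustik, Dhillon, Ravikumar and Poldrack [1], reaches $p=10^6$ by recomputing columns of $W$ with the conjugate gradient method. One coordinate descent sweep needs $p+|B|$ columns, where $|B|$ counts the boundary nodes of a clustering. These columns dominate the running time [1, Section 6.7].

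BIGQUIC reduces this cost by making $|B|$ small and by computing each column less accurately. Both devices leave all $p$ columns in place. We ask: *how many vectors does an approximate Hessian have to look at, if it must work for every graph and every condition number?*

Let $N$ be the number of free variables. We show that the answer is $\Theta(\sqrt N)$ for the probe models of Definition 1. Let $\hat W_1$ and $\hat W_2$ be the second-moment matrices of two independent samples of size $O(\sqrt N)$ from $\mathcal N(0,W)$. We prove that

$$3\,\big(\hat W_1\otimes W+W\otimes\hat W_2+\hat W_1\otimes\hat W_2\big)\succeq(1-\epsilon)\,W\otimes W\quad\text{on the free set}$$

with any prescribed constant probability. The left side has mean $9\,W\otimes W$. We show that this factor is the exact price of using few probes without adapting them to the problem. We also show that domination and a bounded mean are enough for a local convergence rate that does not depend on conditioning.

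**Related work.** The memory-limited solver of [3] also recomputes columns of $W$ in blocks. The Newton sketch [4] relies on a two-sided subspace embedding of a square root of the Hessian. By Theorem 5(b), oblivious probes cannot supply such an embedding in general unless there are $\Omega(p)$ of them.

The scale $\sqrt N$ is known for methods that adapt to the subspace. Amsel et al. [5] approximate a matrix from a known $N$-dimensional linear family with $\tilde O(\sqrt N)$ adaptive matrix-vector products. The closest result to ours is that of Song and Zhang [6, Section 10]. Within an interior-point method for $N$ constraints, they estimate the Hessian by combining a low-rank approximation with random probes, both of width $\tilde O(\sqrt N)$ or more. Their low-rank part is fitted to the current point, and their solver maintains an $N\times N$ weight matrix, which would be at least as large as $W$ in our setting. Our construction fits nothing, loses no logarithmic factor, and has a sharp constant. In the plain Frobenius norm, bounded-degree patterns can be learned from $\tilde O(1)$ products [8]. Theorem 4 shows that bounded degree gives no such saving for the Hessian.

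In the terminology of Camaño et al. [9], Theorem 1 constructs an oblivious subspace injection. Beretta et al. [10] separate injections from embeddings by a polylogarithmic factor in sparsity. Theorems 1 and 5(b) separate them quadratically in the number of matrix-vector products.

Section 2 defines the model and explains why the obvious constructions fail. Section 3 presents the algorithm and its guarantees, and Section 4 gives the lower bounds. The proofs are in the Appendix.

## 2 Difficulties in Probing the Hessian

### 2.1 The Newton direction

At an iterate $X\succ0$, the *free set* is

$$J=\{(i,j):X_{ij}\neq0\text{ or }|\nabla_{ij}g(X)|>\lambda\}.$$

Let $\mathbb S_J$ be the space of symmetric matrices supported on $J$, and let $N=\dim\mathbb S_J\ge p$. For symmetric $D$, define

$$\ell_X(D)=\operatorname{tr}(\nabla g(X)D)+\lambda\|X+D\|_1-\lambda\|X\|_1,\qquad \|D\|_X^2=\operatorname{tr}(WDWD).$$

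The Newton direction minimizes $\ell_X(D)+\frac12\|D\|_X^2$ over $\mathbb S_J$. We call $M=W^{1/2}DW^{1/2}$ the *whitened* direction, so that $\|D\|_X=\|M\|_F$.

A *solve* is a product of $W$ or $W^{1/2}$ with a vector. We treat solves as exact, and relax this in Section 6.6. For a vector $z$, the quantity $z^TDWDz$ costs one solve. This suggests the following definition.

**Definition 1.** *An $r$-probe model at $X$ is a random positive semidefinite quadratic form $Q$ on the symmetric matrices, together with a random $p\times r$ matrix $Z$, such that $Q(D)$ depends on $D$ only through $DZ$.*

- *It has **inflation** $\gamma$ if $\mathbb E\,Q(D)\le\gamma\|D\|_X^2$ for every symmetric $D$.*
- *A realization is **safe** on $J$ if $Q(D)\ge\|D\|_X^2$ for every $D\in\mathbb S_J$.*
- *A rule that gives a model at each $X$ is **oblivious** if $Q(D)=\phi(W^{1/2}DW^{1/2}G)$, where the joint law of the form $\phi$ and the $p\times r$ matrix $G$ does not depend on $X$.*

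Safety prevents the step from being too long, and bounded inflation prevents it from being too short. Obliviousness matters because the whitened space $W^{1/2}\mathbb S_JW^{1/2}$ is not available to us. Finding an orthonormal basis for it amounts to factoring the Hessian.

### 2.2 The obvious models fail

Let $\Omega,\Psi\in\mathbb R^{p\times r}$ have independent $\mathcal N(0,1/r)$ entries, with $2r<p$. There are three obvious unbiased estimates of $\|M\|_F^2$:

$$\|M\Omega\|_F^2,\qquad\|\Psi^TM\|_F^2,\qquad\|\Psi^TM\Omega\|_F^2 .$$

Take $X=I$, and let $J$ be the *star*, consisting of the diagonal, the first row and the first column. Put $u=e_1$, and let $a$ be the projection of $u$ onto the span of all $2r$ probes. Then $\mathbb E\|a\|^2=2r/p$.

The third estimate vanishes on $uv^T+vu^T$ whenever $v$ is orthogonal to the probes. The first two fail on $M=uu^T-ua^T-au^T$. Here $\|M\|_F\ge1-2\|a\|^2$, but $M\Omega=-au^T\Omega$ typically has squared norm of order $r/p$, and the same holds for $\Psi^TM$.

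Thus each kind of estimate needs $\Omega(p)$ probes on its own. Our main result says that with $O(\sqrt N)$ probes they do not all fail on the same direction.

## 3 Proposed Algorithm

### 3.1 A three-term Hessian

Fix $\epsilon,\delta\in(0,1)$ and put $\gamma=9+\epsilon$. Define

$$q(M)=\|M\Omega\|_F^2+\|\Psi^TM\|_F^2+\|\Psi^TM\Omega\|_F^2,\qquad Q(D)=\frac\gamma3\,q\big(W^{1/2}DW^{1/2}\big).\tag{2}$$

With $\hat W_1=W^{1/2}\Omega\Omega^TW^{1/2}$ and $\hat W_2=W^{1/2}\Psi\Psi^TW^{1/2}$, the matrix of $Q$ is

$$\frac\gamma3\big(\hat W_1\otimes W+W\otimes\hat W_2+\hat W_1\otimes\hat W_2\big).$$

If $\Omega$ and $\Psi$ are independent and $\mathbb E\,\Omega\Omega^T=\mathbb E\,\Psi\Psi^T=I$, then $Q$ is an oblivious $2r$-probe model with inflation $\gamma$. Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $\mathcal L$ be any fixed $N$-dimensional space of $p\times p$ matrices. Let $\Omega,\Psi\in\mathbb R^{p\times r}$ have independent $\mathcal N(0,1/r)$ entries, where $r\ge C\epsilon^{-4}\sqrt{N/\delta}$. With probability at least $1-\delta$,*

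$$\frac\gamma3\,q(M)\ge\|M\|_F^2\qquad\forall M\in\mathcal L.\tag{3}$$

*In particular, for every $X\succ0$ and every $J$ with $\dim\mathbb S_J=N$, the model (2) is safe on $J$ with probability at least $1-\delta$.*

The proof shows that $M\Omega$ can miss only the part of $M$ whose columns lie in one subspace of dimension $O(\sqrt N)$. That part is recovered from a signed sum of the three sketches. Cauchy–Schwarz then costs a factor $3$, and having three terms costs another factor $3$ in the mean.

### 3.2 A version with nearly linear memory

A dense Gaussian matrix is expensive to store and to apply. We can use structured matrices instead.

- The columns of $\sqrt r\,\Omega$ are independent. Each consists of $2\lceil\log_2 2p\rceil$-wise independent uniform signs, generated from a short seed.
- $\Psi^T$ is a subsampled randomized Hadamard transform. It pads a vector with zeros to the next power of two $\bar p$, flips signs at random, and applies the orthogonal Hadamard matrix. It then keeps $r$ coordinates sampled without replacement and multiplies by $\sqrt{\bar p/r}$.

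**Theorem 2.** *For these independent $\Omega$ and $\Psi$, the conclusions of Theorem 1 hold if $C\epsilon^{-2}\sqrt N\log^2(2p/\delta)\le r\le p$. A product with the matrix of $Q$, restricted to $\mathbb S_J$, takes $5r$ solves, $\tilde O(rN)$ further operations, and $O(N+r\log p)$ words of memory.*

No column cache or clustering is involved.

### 3.3 Convergence analysis

Let $m(D)=\ell_X(D)+\frac12Q(D)$. We ask the inner solver for a direction $D\in\mathbb S_J$ with

$$m(D)\le\theta\min_{\mathbb S_J}m\qquad\text{and}\qquad\ell_X(D)\le-Q(D).\tag{4}$$

The first condition is the relative accuracy criterion of [16]. If it holds and the second fails, replace $D$ by $\alpha D$ with $\alpha=-\ell_X(D)/Q(D)$. By convexity of $\ell_X$, this enforces the second condition without increasing $m$.

We require (4) only when $Q$ is safe. Otherwise the solver may return $0$ or any $D$ with $\ell_X(D)<0$. Safety therefore never has to be tested.

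---

**Algorithm 1:** Newton method with a probed Hessian

---

**Input:** $S$, $\lambda$, initial $X_0\succ0$, accuracy $\theta\in(0,1]$, Armijo parameter $\sigma\in(0,1/2)$.

**Output:** Sequence $X_t$.

For $t=0,1,\dots$:

1. Compute the free set $J_t$, and the gradient on it, as in [1].
2. Draw fresh $\Omega$ and $\Psi$, and define $Q_t$ by (2).
3. Compute a direction $D_t$ according to (4).
4. Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $X_t+\alpha D_t\succ0$ and $f(X_t+\alpha D_t)\le f(X_t)+\sigma\alpha\,\ell_{X_t}(D_t)$.
5. Set $X_{t+1}=X_t+\alpha D_t$.

---

Write $e_t=f(X_t)-f(X^*)$, and let $\mathbb E_t$ denote expectation given the history up to $X_t$.

**Theorem 3.** *Suppose that, given the history, each $Q_t$ has inflation $\gamma\ge1$ and is safe on $J_t$ with probability at least $1-\delta$. Then $\mathbb E\,e_t\to0$ geometrically and $X_t\to X^*$ almost surely. Whenever $J_t$ contains the support of $X^*$, which almost surely holds for all large $t$,*

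$$\mathbb E_t\,e_{t+1}\le\Big(1-\frac{\theta(1-\delta)^2}{\gamma}+C_\sigma\sqrt{e_t}\Big)e_t,\tag{5}$$

*where $C_\sigma$ depends only on $\sigma$.*

For the model (2), the limiting factor in (5) tends to $8/9$ as $\epsilon,\delta\to0$ and $\theta\to1$. It does not depend on $p$, the graph, or the conditioning of $X^*$. No non-degeneracy assumption is needed.

## 4 Lower Bounds

The first bound shows that $\sqrt N$ is the right order even for very sparse graphs. It allows the probes to depend on $X$ and $J$ in any way. The iterate used in the proof is ill-conditioned.

**Theorem 4.** *For every $h\ge3$ there is a set $J$, with $N<3h^2$ and a graph of maximum degree at most three, that has the following property. For all $\gamma,\beta>0$ there is a positive definite $X\in\mathbb S_J$ at which every model with fewer than $h$ probes and inflation $\gamma$ is safe on $J$ with probability at most $\beta$.*

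The second bound shows that the constant $9$ cannot be improved, and that the upper bound in expectation cannot be made uniform over directions.

**Theorem 5.** *Let $J$ be the star on $p\ge2$ vertices, so that $N=2p-1$. Consider an oblivious rule with $r$ probes.*

*(a) Suppose that at every positive definite $X\in\mathbb S_J$ it has inflation $\gamma$ and is safe with probability at least $1-\delta$. Then*

$$\gamma\ge9(1-\delta)-24\,r/p.$$

*(b) Suppose that at every such $X$, with probability at least $2/3$, we have $\|D\|_X^2\le Q(D)\le\Lambda\|D\|_X^2$ for all $D\in\mathbb S_J$. Then $r\ge p/(\Lambda+12)$.*

## 5 Conclusion

In the worst case, a safe probe model with bounded inflation needs $\Theta(\sqrt N)$ probes, and the best oblivious inflation at that size is $9$. For a free set of size $O(p)$, a Hessian product in nearly linear memory costs $\tilde O(\sqrt p)$ solves instead of order $p$.

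The gradient and the line search still take order $p$ solves per evaluation. The rate that we prove is linear, whereas sufficiently accurate Hessians give a superlinear rate [1]. We have not optimized $C$ or the dependence on $\epsilon$ and $\delta$, and we make no empirical claims.

## 6 Appendix

All projections are orthogonal, and $P^\perp=I-P$. An unmarked norm is Euclidean or spectral. Given matrices $K_1,\dots,K_d$ of the same size, we write

$$K_x=\sum_ix_iK_i,\qquad\Phi(R)=\sum_{i,j}R_{ij}K_iK_j^T.$$

Since $\Phi(yy^T)=K_yK_y^T$, the map $\Phi$ preserves the semidefinite order. We start with a variance bound for a single probe.

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector, or a vector of 4-wise independent uniform signs. Define the symmetric matrix $Y$ by $x^TYx=\|K_x\xi\|^2$, and let $\bar Y=Y-\mathbb EY$. For every $R\succeq0$,*

$$x^T\,\mathbb E[\bar YR\bar Y]\,x\le2\,\|\Phi(R)\|\,\|K_x\|_F^2 .$$

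*Proof.* For both distributions, $\operatorname{Var}(\xi^TB\xi)\le2\|B\|_F^2$ for every square $B$. Write $R=\sum_ky_ky_k^T$. The left side equals

$$\sum_k\operatorname{Var}\big(\xi^TK_{y_k}^TK_x\xi\big)\le2\sum_k\|K_{y_k}^TK_x\|_F^2=2\operatorname{tr}\big(K_x^T\Phi(R)K_x\big).\qquad\square$$

### 6.1 Proof of Theorem 1

#### 6.1.1 Background

The next lemma is deterministic. It recovers a block $PM$ from the three sketches.

**Lemma 2.** *Let $0<\tau\le1/100$, $M\in\mathbb R^{p\times p}$, $\Psi\in\mathbb R^{p\times r}$ and $\Gamma\in\mathbb R^{p\times n}$. Let $P$ and $\Pi$ be projections on $\mathbb R^p$ and $\mathbb R^r$, and put $K=\Psi^TP^\perp M$. Assume that*

*(i) $\|\Psi^Tv\|\le(1+2\tau)\|v\|$ and $\|\Pi^\perp\Psi^Tv\|\ge(1-3\tau)\|v\|$ for all $v$ in the range of $P$;*

*(ii) $\|\Pi^\perp K\|_F^2\le\|K\Gamma\|_F^2+3\tau\|K\|_F^2+\tau\|M\|_F^2$.*

*Then*

$$3\big(\|PM\Gamma\|_F^2+\|\Psi^TM\|_F^2+\|\Psi^TM\Gamma\|_F^2\big)\ge\|PM\|_F^2-23\tau\|M\|_F^2 .$$

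*Proof.* Let $a,b,c$ be the three norms on the left, in order, and let $y=\|PM\|_F$. The identity $\Psi^TM=\Psi^TPM+K$ and (i) give

$$\|K\Gamma\|_F\le c+(1+2\tau)a,\qquad\|K\|_F\le b+(1+2\tau)y,\qquad(1-3\tau)y\le b+\|\Pi^\perp K\|_F.$$

Square the last inequality and use $(b+z)^2\le3b^2+\frac32z^2$. Then apply (ii) and the first two inequalities. Since $(1+2\tau)^2\le1+5\tau$, we obtain

$$(1-6\tau)y^2\le3b^2+3c^2+3(1+5\tau)a^2+9\tau b^2+10\tau y^2+\tfrac32\tau\|M\|_F^2 .$$

Hence

$$3(1+5\tau)(a^2+b^2+c^2)\ge(1-16\tau)y^2-\tfrac32\tau\|M\|_F^2.$$

The claim follows from $(1-16\tau)/(1+5\tau)\ge1-21\tau$ and $y\le\|M\|_F$. $\square$

#### 6.1.2 What a one-sided sketch misses

We next show that a one-sided sketch misses only a few output directions, common to the whole subspace. The proof uses the barrier method of [11], in the randomized form of [12], with a higher-power potential as in [13]. The additional step is to discard the directions of large variance before each probe is revealed.

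**Lemma 3.** *Let $\mathcal K$ be a space of matrices with $p$ columns, of dimension at most $N$. Let $0<\tau\le1$, and let $\Gamma\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,1/n)$ entries. There is a projection $\Pi$ of rank at most $\sqrt N/\tau$, determined by $\mathcal K$ and $\Gamma$, such that*

$$\|K\Gamma\|_F^2\ge\|\Pi^\perp K\|_F^2-3\tau\|K\|_F^2\qquad\forall K\in\mathcal K$$

*with probability at least $1-36N/(\tau^4n^2)$. The range of $\Pi$ lies in the span of the columns of the matrices in $\mathcal K$.*

*Proof.* Take an orthonormal basis $K_1,\dots,K_d$ of $\mathcal K$. Then $\|K_x\|_F=\|x\|$ and $\operatorname{tr}\Phi(R)=\operatorname{tr}R$. Let $\xi_1,\dots,\xi_n$ be the columns of $\sqrt n\,\Gamma$, and let $\eta=\tau/6$.

We construct positive definite $d\times d$ matrices $A_0,A_1,\dots$, starting from $A_0=\tau nI$. We stop as soon as $\|A_k^{-1}\|_F>\eta$.

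Suppose that we have not stopped before step $k$, and put $R=A_{k-1}^{-1}$. Let $E_k$ project onto the eigenvectors of $\Phi(R)$ with eigenvalue greater than $\eta$. Then

$$\operatorname{rank}E_k\le\frac{\operatorname{tr}R}{\eta}\le\frac{\sqrt d\,\|R\|_F}{\eta}\le\sqrt N.$$

Set $A_k=A_{k-1}+\Delta$, where the symmetric matrix $\Delta$ is defined by

$$x^T\Delta x=\|E_k^\perp K_x\xi_k\|^2-\|E_k^\perp K_x\|_F^2+\tau\|x\|^2 .$$

Condition on $\xi_1,\dots,\xi_{k-1}$. We have $\Delta\succeq-I$ and $\mathbb E\Delta=\tau I$. Lemma 1, applied to the matrices $E_k^\perp K_i$, gives

$$\mathbb E[\Delta R\Delta]\preceq2\eta I+\tau^2R\preceq3\eta I=\tfrac\tau2I.$$

Therefore $B=R^{1/2}\Delta R^{1/2}$ satisfies

$$B\succeq-\tfrac16I,\qquad\mathbb EB=\tau R,\qquad\mathbb EB^2\preceq\tfrac\tau2R.$$

In particular, $A_k=R^{-1/2}(I+B)R^{-1/2}$ is positive definite. For $z\ge-1/6$,

$$(1+z)^{-2}=1-2z+z^2\frac{3+2z}{(1+z)^2}\le1-2z+4z^2.$$

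So $V=(I+B)^{-1}$ satisfies $\mathbb EV^2\preceq I$, and

$$\mathbb E\|A_k^{-1}\|_F^2=\mathbb E\operatorname{tr}(RVRV)\le\mathbb E\operatorname{tr}(R^2V^2)\le\|A_{k-1}^{-1}\|_F^2 .$$

The stopped process $\|A_k^{-1}\|_F^2$ is thus a nonnegative supermartingale. It starts at $d/(\tau n)^2$, so the probability of stopping is at most $d/(\tau n\eta)^2\le36N/(\tau^4n^2)$. If we stop, set $\Pi=0$.

Otherwise $A_n\succ0$. Write $\bar E=\frac1n\sum_kE_k$. Dividing $x^TA_nx\ge0$ by $n$, and using $\|E_k^\perp K_x\xi_k\|\le\|K_x\xi_k\|$, we get

$$\|K_x\Gamma\|_F^2\ge\|K_x\|_F^2-\operatorname{tr}(K_x^T\bar EK_x)-2\tau\|x\|^2 .$$

Let $\Pi$ project onto the eigenvectors of $\bar E$ with eigenvalue greater than $\tau$. Its rank is at most $\operatorname{tr}\bar E/\tau\le\sqrt N/\tau$, and $\bar E\preceq\Pi+\tau I$. This proves the inequality. The statement about the range holds for every $E_k$, and hence for $\Pi$. $\square$

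#### 6.1.3 Combining the three terms

The directions missed by some of the probes are independent of the remaining probes, which can therefore recover them. A similar use of two independent halves appears in [10]. We use many groups in order to keep the sharp constant.

Let $\tau=1/\lceil280/\epsilon\rceil$. For large $C$ we have $r\ge2\tau^{-4}\sqrt{N/\delta}$. Split the columns of $\Omega$ into $1/\tau$ groups of sizes $n_j\in[\tau r/2,\,2\tau r]$. Let $\Gamma_j$ be the $j$th group multiplied by $\sqrt{r/n_j}$. If $q_j$ denotes the form $q$ with $\Gamma_j$ in place of $\Omega$, then

$$q=\sum_j\frac{n_j}{r}\,q_j.$$

Set $P_0=0$. Given $P_{j-1}$, apply Lemma 3 to $P_{j-1}^\perp\mathcal L$ and $\Gamma_j$. The resulting projection $\Pi_j$ is orthogonal to $P_{j-1}$, so $P_j=P_{j-1}+\Pi_j$ is a projection. It depends only on $\Gamma_1,\dots,\Gamma_j$, and its rank is at most $\sqrt N/\tau^2\le\tau^2r$. When the lemma succeeds,

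$$\|P_{j-1}^\perp M\Gamma_j\|_F^2\ge\|P_j^\perp M\|_F^2-3\tau\|M\|_F^2\qquad\forall M\in\mathcal L.\tag{6}$$

Now condition on $\Gamma_1,\dots,\Gamma_{j-1}$, and write $P=P_{j-1}$. The Gaussian matrices $\Psi^TP$, $\Psi^TP^\perp$ and $\Gamma_j$ are independent. Apply Lemma 3 a second time, to $\Psi^TP^\perp\mathcal L$ and $\Gamma_j$. This gives a projection $\Pi$ on $\mathbb R^r$, of rank at most $\tau^2r$, that is *independent of $\Psi^TP$*. When the lemma succeeds, condition (ii) of Lemma 2 holds for every $M\in\mathcal L$.

To check condition (i), we use [17, Theorem II.13]. For an $n\times k$ standard Gaussian matrix with $n\ge k$, each of the bounds

$$\sigma_{\max}\le\sqrt n+\sqrt k+t,\qquad\sigma_{\min}\ge\sqrt n-\sqrt k-t$$

fails with probability at most $e^{-t^2/2}$.

Let $U$ be an orthonormal basis of the range of $P$, and take $t=\tau\sqrt r$. The first bound gives $\|\Psi^TU\|\le1+2\tau$. Given $\Pi$, the matrix $\sqrt r\,\Pi^\perp\Psi^TU$, written in a basis of the range of $\Pi^\perp$, is standard Gaussian with at least $(1-\tau^2)r$ rows. The second bound gives

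$$\sigma_{\min}(\Pi^\perp\Psi^TU)\ge\sqrt{1-\tau^2}-2\tau\ge1-3\tau.$$

The probability that any of these events fails, for any $j$, is at most

$$\frac1\tau\Big(\frac{288N}{\tau^6r^2}+2e^{-\tau^2r/2}\Big)\le\frac{304N}{\tau^7r^2}\le76\tau\delta\le\delta .$$

Suppose that none fails. Split $\|M\Gamma_j\|_F^2$ along $P_{j-1}$, and apply (6) and Lemma 2. For all $M\in\mathcal L$,

$$3q_j(M)\ge\|P_j^\perp M\|_F^2+\|P_{j-1}M\|_F^2-26\tau\|M\|_F^2=(1-26\tau)\|M\|_F^2-\|\Pi_jM\|_F^2 .$$

The $\Pi_j$ are mutually orthogonal, and $n_j/r\le2\tau$. Averaging over $j$ therefore gives

$$3q(M)\ge(1-28\tau)\|M\|_F^2\ge\frac9\gamma\|M\|_F^2,$$

which is (3). The last statement of the theorem is the case $\mathcal L=W^{1/2}\mathbb S_JW^{1/2}$. $\square$

### 6.2 Proof of Theorem 2

For the structured $\Psi$, the matrices $\Psi^TP$ and $\Psi^TP^\perp$ are no longer independent. We instead fix $P$ in advance, at the cost of logarithmic factors. The split into dominant directions and a remainder is in the spirit of [6, 7]. Here it occurs only in the analysis.

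**Lemma 4.** *Suppose that $\|\sum_{i=1}^NK_iK_i^T\|\le\mu$, and let $\Omega$ be as in Section 3.2. With probability at least $1-N\exp(-\tau^2r/(2+4\mu))$,*

$$\|K_x\Omega\|_F^2\ge\|K_x\|_F^2-\tau\big(\|K_x\|_F^2+\|x\|^2\big)\qquad\forall x.$$

*Proof.* Let $\Sigma$ be the Gram matrix of the $K_i$, and substitute $x=(I+\Sigma)^{-1/2}y$. Then $\|y\|^2=\|K_x\|_F^2+\|x\|^2$. In the variable $y$, the role of $\Phi(I)$ is played by $\Phi((I+\Sigma)^{-1})\preceq\mu I$.

Let $\xi_k$ be the $k$th column of $\sqrt r\,\Omega$, and define $Y_k\succeq0$ by $y^TY_ky=\|K_x\xi_k\|^2$. We have $\mathbb EY_k\preceq I$, so Lemma 1 gives $\mathbb EY_k^2\preceq(1+2\mu)I$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, it follows for $t>0$ that

$$\log\mathbb Ee^{-tY_k}\preceq\mathbb Ee^{-tY_k}-I\preceq-t\,\mathbb EY_k+\tfrac12t^2(1+2\mu)I.$$

Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_kB_k\le\operatorname{tr}\exp\sum_k\log\mathbb Ee^{B_k}$ [18, Lemma 3.4]. Apply this to the matrices $-tY_k$ together with the constant matrix $tr\,\mathbb EY_1$:

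$$\mathbb E\operatorname{tr}\exp\Big(t\sum_k(\mathbb EY_k-Y_k)\Big)\le Ne^{rt^2(1+2\mu)/2}.$$

Markov's inequality with $t=\tau/(1+2\mu)$ now shows that $\frac1r\sum_kY_k\succeq\mathbb EY_1-\tau I$ with the stated probability. $\square$

Take $\tau$ as in Section 6.1.3. Let $M_1,\dots,M_N$ be an orthonormal basis of $\mathcal L$, and let $T=\sum_iM_iM_i^T$, so that $\operatorname{tr}T=N$. Sort the eigenvectors of $T$ by decreasing eigenvalue. Group them into blocks $U_0,U_1,\dots$ of size $k=\lceil\sqrt N\rceil$, the last one possibly smaller, and put $P=U_0U_0^T$.

For $j\ge1$, the largest eigenvalue $\mu_j$ in block $j$ is at most the average eigenvalue in block $j-1$. Hence

$$P^\perp TP^\perp\preceq\sum_{j\ge1}\mu_jU_jU_j^T,\qquad\sum_{j\ge1}\mu_j\le N/k\le\sqrt N.\tag{7}$$

We use the following form of [19, Lemma 4.1]. Let $U$ have at most $k$ orthonormal columns, and let $r\ge C\tau^{-2}(k+\log(2p/\beta))\log(2k/\beta)$. Then, with probability at least $1-\beta$, all squared singular values of $\Psi^TU$ lie in $[1-\tau,1+\tau]$.

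Take $\beta=\delta/(2p)$. With probability at least $1-\delta/2$, this conclusion holds for all blocks at once. Fix such a $\Psi$. Condition (i) of Lemma 2 holds with $\Pi=0$. By (7), both families $(P^\perp M_i)$ and $(\Psi^TP^\perp M_i)$ satisfy the hypothesis of Lemma 4 with $\mu=2\sqrt N$. Its conclusion holds for both with probability at least $1-\delta/2$.

For the first family, it gives

$$\|P^\perp M\Omega\|_F^2\ge\|P^\perp M\|_F^2-2\tau\|M\|_F^2.$$

For the second, it gives condition (ii) of Lemma 2 with $\Gamma=\Omega$. Together these yield $3q(M)\ge(1-25\tau)\|M\|_F^2$ on $\mathcal L$, which implies (3). The cost of a product is computed in Section 6.6. $\square$

### 6.3 Proof of Theorem 3

#### 6.3.1 Background

We use the usual self-concordance estimates; see [15]. Let $\rho=\|D\|_X$, and let $x_i$ be the eigenvalues of the whitened direction. Then $f(X+D)-f(X)-\ell_X(D)=\sum_i(x_i-\log(1+x_i))$. Since $x-\log(1+x)=\int_0^x\frac{s}{1+s}\,ds$, we have

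$$\frac{\rho^2}{2(1+\rho)}\le f(X+D)-f(X)-\ell_X(D)\le\frac{\rho^2}{2(1-\rho)}.\tag{8}$$

The lower bound holds whenever $X+D\succ0$. The upper bound holds whenever $\rho<1$, which also implies $X+D\succ0$.

Fix $t$, and write $X=X_t$, $J=J_t$ and $\ell=\ell_X$. Let $\mathcal E$ be the event that $Q_t$ is safe. On $\mathcal E$, let $m^*=\min_{\mathbb S_J}m$, and put $m^*=0$ otherwise. The line search ensures that $e_{t+1}\le e_t$ in either case.

Let $\Delta\in\mathbb S_J$ be determined by the history, with $\ell(\Delta)\le0$, and let $\beta\in[0,1]$. On $\mathcal E$, convexity gives $m^*\le\beta\ell(\Delta)+\frac12\beta^2Q_t(\Delta)$. Hence

$$\mathbb E_t\,m^*\le(1-\delta)\beta\,\ell(\Delta)+\tfrac12\gamma\beta^2\|\Delta\|_X^2.\tag{9}$$

**Lemma 5.** *Let $c=1-\frac1{2(1-\sigma)}\in(0,\frac12)$ and $d=-\ell(D_t)$. On $\mathcal E$,*

$$e_t-e_{t+1}\ge\sigma\min\{d,\ c\sqrt d/2\}.\tag{10}$$

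*If also $e_t<\sigma c^2/4$, then $e_{t+1}\le e_t+\theta m^*+(e_t/\sigma)^{3/2}$.*

*Proof.* Safety and (4) give $\rho^2:=\|D_t\|_X^2\le Q_t(D_t)\le d$. If $\alpha\le1$ and $\alpha\sqrt d\le c$, then (8) gives

$$f(X+\alpha D_t)-f(X)\le-\alpha d+\frac{\alpha^2d}{2(1-c)}\le-\sigma\alpha d .$$

Every such step passes the line search test, which proves (10).

If $e_t<\sigma c^2/4$, then (10) forces $d<c^2/4$. So the unit step is taken, $d\le e_t/\sigma$, and $\rho<1/2$. By (8),

$$e_{t+1}-e_t\le\ell(D_t)+\tfrac12\rho^2+\rho^3\le m(D_t)+d^{3/2}\le\theta m^*+(e_t/\sigma)^{3/2}.\qquad\square$$

#### 6.3.2 Global convergence

We have $f(X)\ge\lambda\operatorname{tr}X-\log\det X$. So the initial level set is contained in $\{aI\preceq X\preceq bI\}$ for some $a,b>0$, and $f$ is $b^{-2}$-strongly convex on it.

Let $\Delta$ be the restriction of $X^*-X$ to $J$. Each coordinate outside $J$ contributes a nonnegative amount to $\ell$, by the definition of the free set. Therefore

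$$\ell(\Delta)\le\ell(X^*-X)\le-e_t,\qquad\|\Delta\|_X^2\le a^{-2}\|X^*-X\|_F^2\le2(b/a)^2e_t .$$

Taking $\beta=(1-\delta)a^2/(2\gamma b^2)$ in (9) gives $\mathbb E_t\,m^*\le-c_1e_t$, with $c_1>0$ independent of $t$.

Since $e_t\le e_0$, inequality (10) bounds $d$ uniformly. Hence, on $\mathcal E$,

$$e_t-e_{t+1}\ge c_2d\ge-c_2\,m(D_t)\ge-c_2\theta m^*$$

for a constant $c_2>0$. It follows that $\mathbb E_t\,e_{t+1}\le(1-c_1c_2\theta)e_t$.

The sequence $e_t$ is nonincreasing, so $e_t\to0$ and $X_t\to X^*$ almost surely. Every nonzero entry of $X^*$ is then eventually nonzero in $X_t$, and hence free.

#### 6.3.3 Local rate

Suppose that $J$ contains the support of $X^*$. We may assume $e_t<\sigma c^2/4$, since otherwise (5) follows from monotonicity when $C_\sigma$ is large. In particular, $e_t<1/12$.

Now $\Delta=X^*-X$ belongs to $\mathbb S_J$. Put $\rho=\|\Delta\|_X$. By (8),

$$\ell(\Delta)\le-e_t-\frac{\rho^2}{2(1+\rho)}.$$

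With $\beta=(1-\delta)/(\gamma(1+\rho))$, the two quadratic terms in (9) cancel, and

$$\mathbb E_t\,m^*\le-\frac{(1-\delta)^2}{\gamma(1+\rho)}\,e_t.\tag{11}$$

It remains to bound $\rho$. Let $\bar\rho=\|\Delta\|_{X^*}$. Optimality gives $\ell_{X^*}\ge0$, so (8) at $X^*$ yields $e_t\ge\bar\rho^2/(2+2\bar\rho)$. Thus $\bar\rho\le1/2$ and $\bar\rho^2\le3e_t$. It follows that $X\succeq X^*/2$, and so $\rho\le2\bar\rho\le\sqrt{12e_t}$. Combining this with (11) and Lemma 5 proves (5). $\square$

### 6.4 Proof of Theorem 4

The vertices are the $p=h(h-1)$ ordered pairs $(a,b)$ of distinct elements of $\{1,\dots,h\}$. For each $a$, connect the vertices $(a,\cdot)$ by a path. Also link each $(a,b)$ to $(b,a)$. Let $J$ consist of these edges and the diagonal. The maximum degree is at most three, and $N\le5p/2<3h^2$.

Let $L$ be the Laplacian of the $h$ paths, without the links. Let $P$ project onto its kernel, which is spanned by the path indicators $v_1,\dots,v_h$. The map $D\mapsto PDP$ sends a diagonal entry on path $a$ to a nonzero multiple of $v_av_a^T$. It sends the link between paths $a$ and $b$ to a nonzero multiple of $v_av_b^T+v_bv_a^T$.

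The map is therefore onto the symmetric matrices with range in $\ker L$. This is a transversality condition of the kind introduced by Colin de Verdière [14]. Fix a linear right inverse $\mathcal A$ with values in $\mathbb S_J$.

Take $X=L+\eta I$. As $\eta\downarrow0$ we have $\sqrt\eta\,W^{1/2}\to P$. For a unit vector $w\in\ker L$, put

$$M_w=\eta\,W^{1/2}\mathcal A(ww^T)W^{1/2}.$$

Each $M_w$ is the whitening of a direction in $\mathbb S_J$, and $\zeta:=\sup_w\|M_w-ww^T\|_F\to0$.

Consider a model at $X$ with fewer than $h$ probes $Z$, and let $\tilde Q(M)=Q(X^{1/2}MX^{1/2})$. This form depends on $M$ only through $MX^{1/2}Z$. Its trace as a quadratic form satisfies $\mathbb E\operatorname{tr}\tilde Q\le\gamma p^2$.

Since $\dim\ker L=h$, some unit $w\in\ker L$ is orthogonal to the columns of $X^{1/2}Z$. If the model is safe and $\zeta<1$, then

$$(1-\zeta)^2\le\tilde Q(M_w)=\tilde Q(M_w-ww^T)\le\zeta^2\operatorname{tr}\tilde Q .$$

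By Markov's inequality, this has probability at most $\gamma p^2\zeta^2/(1-\zeta)^2$. For small $\eta$, that is at most $\beta$. $\square$

### 6.5 Proof of Theorem 5

For a unit vector $u$, let $\mathcal L_u=\{uv^T+vu^T:v\in\mathbb R^p\}$. We first show that almost all of these spaces arise from the star.

**Lemma 6.** *If $0<|u_1|<1$, there is a positive definite $X\in\mathbb S_J$ such that $W^{1/2}\mathbb S_JW^{1/2}\supseteq\mathcal L_u$.*

*Proof.* We may assume $u_1>0$. Write $u=u_1e_1+bw$, where $w\perp e_1$ is a unit vector. On the plane with basis $(e_1,w)$, let

$$B=\begin{pmatrix}u_1&b\\b&1/u_1\end{pmatrix}\succ0.$$

Let $X$ equal $B^{-2}$ on this plane and $(B^{-2})_{22}\,I$ on its orthogonal complement. Then $X\in\mathbb S_J$ and $W^{1/2}e_1=u$. Whitening the directions $e_1y^T+ye_1^T$ gives all of $\mathcal L_u$. $\square$

Draw $u$ uniformly from the sphere, independently of $(\phi,G)$. Let $P$ project onto the range of $G$, and put

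$$a=Pu,\qquad s=\|a\|^2,\qquad u'=2a-u.$$

Then $\mathbb Es\le r/p$, $Pu'=a$ and $a^Tu'=s$. The vector $u'$ is the reflection of $u$ in the range of $G$, so $(\phi,G,u')$ has the same law as $(\phi,G,u)$. By Lemma 6 and Fubini's theorem, the assumed guarantees apply to each of $\mathcal L_u$ and $\mathcal L_{u'}$. We exhibit matrices in these two spaces that the probes cannot distinguish.

*Part (a).* Let

$$M=uu^T\in\mathcal L_u,\qquad M'=-3u'u'^T+2(u'a^T+au'^T)\in\mathcal L_{u'}.$$

We have $M'P=(2a-u')a^T=ua^T=MP$, and hence $M'G=MG$. On the other hand,

$$\|M'\|_F^2\ge(u'^TM'u')^2=(3-4s)^2\ge9-24s.$$

With probability at least $1-\delta$, we have $\phi(M'G)\ge\|M'\|_F^2$. Since $\phi\ge0$,

$$\gamma\ge\mathbb E\,\phi(MG)=\mathbb E\,\phi(M'G)\ge9(1-\delta)-24\,r/p .$$

*Part (b).* Let

$$M=ua^T+au^T\in\mathcal L_u,\qquad M'=-4u'u'^T+3(u'a^T+au'^T)\in\mathcal L_{u'}.$$

Again $M'P=(u+a)a^T=MP$. This time $\|M\|_F^2\le4s$, whereas $\|M'\|_F^2\ge(4-6s)^2\ge16-48s$.

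The upper bound on $\mathcal L_u$, the lower bound on $\mathcal L_{u'}$, and the inequality $s\le4r/p$ fail with probabilities at most $1/3$, $1/3$ and $1/4$. So all three hold with positive probability. In that case

$$16-48s\le\phi(M'G)=\phi(MG)\le4\Lambda s.$$

Therefore $4/(\Lambda+12)\le s\le4r/p$. $\square$

### 6.6 Time Analysis

**One product.** Let $z_k$ and $z_k'$ be the columns of $W^{1/2}\Omega$ and $W^{1/2}\Psi$. The gradient of $Q/2$ on $\mathbb S_J$ is the symmetric part, restricted to $J$, of

$$\frac\gamma3\sum_{k=1}^r\Big(W^{1/2}(I+\Psi\Psi^T)W^{1/2}Dz_k\,z_k^T+WDz_k'\,z_k'^T\Big).$$

Each summand takes five solves, including the two that produce $z_k$ and $z_k'$. The sparse products and the restricted outer products take $O(N)$ operations. The Hadamard transforms and the generation of signs take $\tilde O(p)$ operations. We process one $k$ at a time, so we store only $O(N)$ numbers and $r$ seeds of $O(\log p)$ words each. This completes the proof of Theorem 2.

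**Inexact solves.** Suppose that $W^{1/2}$ is replaced by a symmetric matrix $B$, independent of the probes, with $W\preceq B^2\preceq(1+\epsilon)W$. A suitably scaled Chebyshev approximation to $X^{-1/2}$ is an example. Then

$$\|D\|_X^2\le\|BDB\|_F^2\le(1+\epsilon)^2\|D\|_X^2.$$

Theorems 1 and 2 apply to $\mathcal L=B\,\mathbb S_JB$. So the safety guarantee is preserved, and the inflation grows by a factor of at most $(1+\epsilon)^2$.

**One direction.** Theorem 5(b) shows that $Q$ can be much larger than the Hessian in some directions, which can slow the inner solver. We bound this effect for the model of Theorem 2. Let $\Lambda$ be the maximum of $Q(D)/\|D\|_X^2$ over nonzero $D\in\mathbb S_J$.

**Lemma 7.** $\mathbb E\Lambda\le C(N/r)\log^2(2p)$.

*Proof.* Let $M_i$ be an orthonormal basis of the whitened space, and form $K_i$ by stacking $M_i$ on $\Psi^TM_i$. Let $\xi_k$ be the columns of $\sqrt r\,\Omega$, and define $Y_k$ by $x^TY_kx=\|K_x\xi_k\|^2$. Since $\|\Psi\|^2\le2p/r$,

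$$\frac3\gamma\Lambda\le\frac{2p}r+\frac1r\Big\|\sum_kY_k\Big\|.$$

Condition on $\Psi$. Then $\|\mathbb EY_k\|\le1+2p/r$, and $\|Y_k\|\le\operatorname{tr}Y_k=\xi_k^TA\xi_k$, where $A=\sum_iK_i^TK_i$.

Put $n=\lceil\log_22p\rceil$. Khintchine's inequality for moments of order $2n$ needs only $2n$-wise independence. Applied along the eigenvectors of $A$, it gives $\|\xi_k^TA\xi_k\|_{L^n}\le2n\operatorname{tr}A$. As $r^{1/n}\le2$, we get $\mathbb E\max_k\|Y_k\|\le4n\operatorname{tr}A$.

Independent positive semidefinite $N\times N$ matrices satisfy [20]

$$\mathbb E\Big\|\sum_kY_k\Big\|\le2\Big\|\sum_k\mathbb EY_k\Big\|+C\log(2N)\,\mathbb E\max_k\|Y_k\|.$$

Finally, average over $\Psi$, using $\mathbb E\operatorname{tr}A=2N$ and $r\le p\le N\le p^2$. $\square$

Let $\kappa_J$ be the condition number of the true Hessian on $\mathbb S_J$. A safe model has condition number at most $\Lambda\kappa_J$ there. Suppose that constant-factor bounds on its extreme eigenvalues are available, and that $\epsilon$, $\delta$ and $\theta<1$ are fixed. The accelerated proximal gradient method, started at $0$, then meets the accuracy in (4) after $O(\sqrt{\Lambda\kappa_J})$ products [21, Theorem 10.42].

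Given safety, the expected cost of a direction is therefore

$$\tilde O\big(\sqrt{Nr\,\kappa_J}\big)=\tilde O\big(N^{3/4}\sqrt{\kappa_J}\big)$$

solves. The same method with the exact Hessian, applied column by column, has the bound $O(p\sqrt{\kappa_J})$. Part of the saving per product thus survives in the bound for a whole direction whenever $N$ is polynomially smaller than $p^{4/3}$.
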